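# Noise Thresholds for List Clustering under Exchangeable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for clustering a noisy $n\times n$ similarity matrix usually rest on independence of the noise entries. We ask how much noise can be tolerated without it. The noise may be any matrix with entries at most $\sigma$, nearly centered rows and an exchangeable law. In the signal, between-cluster similarities lie in an interval of length $\Delta$, and within-cluster similarities exceed them by a gap $\gamma$. Only list recovery is possible in this model.

For fixed $\Delta/\gamma$ and signal entries of size at most $\gamma n^{o(1)}$, we give a polynomial-time algorithm whose list has nearly optimal length and contains the exact split whenever $\sigma/\gamma\le n^{1/(2q+42)}$. The integer $q$ is determined by $\Delta/\gamma$ through the zeros of Hermite polynomials. At noise level $n^{1/(2q)+\epsilon}$, list recovery would solve a testing problem on which all low-degree polynomials fail. Both exponents equal $(\sqrt2/\pi+o(1))\sqrt{\gamma/\Delta}$ as $\Delta/\gamma\to\infty$. For balanced hierarchies with constant between-cluster blocks, we also show that much more noise can be tolerated once the first split is known.

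## 1 Introduction

Balakrishnan, Xu, Krishnamurthy and Singh [3] showed that spectral clustering tolerates noise growing polynomially with the number of points. Their signals are *ideal matrices*, which may have full rank and are constrained only by inequalities. Their analysis needs a *range restriction*: the spread $\Delta$ of the between-cluster similarities must be smaller than the gap $\gamma$. It also needs the noise to have operator norm $O(\sigma\sqrt n)$, as independent noise does.

Errors in similarities are often dependent. A batch effect or a hidden location influences every similarity that involves a given point. Such noise can have about $\sigma^2/\gamma^2$ eigenvalues as large as the informative one, and its eigenvectors can themselves look like clusterings. We keep the assumption that the noise ignores the identities of the points, and we drop independence altogether.

Polynomially large noise can still be tolerated, and the exponent is governed by the ratio $\Delta/\gamma$ from the range restriction. We prove the following.

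- For every fixed $\Delta/\gamma$, and ideal similarities at most $\gamma n^{o(1)}$, an efficient algorithm lists the exact split under bounded, row-centered, exchangeable noise of polynomial size. The clusters need not be balanced.
- The length of the list is optimal up to a factor $n^{o(1)}$. The noise exponent matches a low-degree lower bound as $\Delta/\gamma\to\infty$, including the leading constant. In this sense the computational threshold is
$$\sigma/\gamma=n^{(\sqrt2/\pi+o(1))\sqrt{\gamma/\Delta}}.$$
- In a balanced hierarchy with $\Delta=0$, the first split lets us split every cluster of size at least $m$, up to noise of order $\gamma\sqrt{m/\log n}$.

## 2 Related Work and Definitions

For independent noise, the Laplacian method is now known to reach the exact recovery threshold of the symmetric block model [9] and to withstand some non-constant blocks [5]. These analyses need $\|R\|\ll\gamma n$ for the noise matrix $R$. The definition in [3] asks only for independence within each row, which does not imply this. For random signs $\xi$, the matrix $\sigma(\xi\xi^\top-I)$ has independent entries in each row and norm $\sigma(n-1)$. We therefore read [3] as assuming joint independence.

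The closest earlier model is that of Makarychev, Makarychev and Vijayaraghavan [17], where the noise is invariant under permutations within each cluster. They approximate the cost of the planted cut but do not recover it. David and Feige [7] plant a random coloring in a fixed expander. Péché and Perchet [19] and Avrachenkov, Sibemberg and Van Werde [2] recover communities despite a confounding latent geometry. For unstructured noise, the generic tool is enumeration of the leading eigenspace [1], whose cost is exponential in $\sigma^2/\gamma^2$. We know of no earlier efficient guarantee for general ideal matrices under exchangeable noise of polynomial size.

When the noise is a Gaussian Gram matrix, the problem becomes non-Gaussian component analysis. The Boolean case is studied in [8, 18]. Our lower bound combines the quadrature construction of Diakonikolas, Kane and Stewart [10] with a low-degree calculation of the kind in [18].

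Our algorithm uses several known ideas. Additivity of cumulants underlies independent component analysis [6] and its extension to unknown complementary distributions [21]. We use Good's root-of-unity formula for cumulants [12] and separate eigenvalues by randomization, as in [13]. Spectral constraints followed by Gaussian rounding appear in tensor decomposition [15]. The hierarchical step uses negative controls [11] and a standard semidefinite certificate [4].

### 2.1 Definitions

We observe $W=A+R$. A split is a non-constant $x\in\{\pm1\}^n$, identified with $-x$. We write $J$ for the all-ones matrix.

**Definition 1** *A symmetric matrix $A$ is **ideal** for $x$, with gap $\gamma>0$ and range $\Delta\ge0$, if for some $\beta$,*
$$A_{ij}\in[\beta-\Delta,\beta]\ \text{ when }x_i\ne x_j,\qquad A_{ij}\ge\beta+\gamma\ \text{ when }x_i=x_j.$$
*It is ideal for a binary hierarchy if the submatrix on each non-leaf cluster is ideal for the split of that cluster.*

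**Definition 2** *A symmetric random matrix $R$ is an **exchangeable perturbation** of scale $\sigma$ if its law is invariant under simultaneous permutation of rows and columns, and for all $i,j$,*
$$|R_{ij}|\le\sigma,\qquad \Big|\sum_l R_{il}\Big|\le\sigma\sqrt{n\log n}.$$

It suffices for these bounds to hold with high probability, since conditioning on them preserves exchangeability. Every exchangeable perturbation in the sense of [3] is then covered, with a factor $O(\sqrt{\log n})$ in the scale. So is $R_{ij}=K(U_i,U_j)$, for i.i.d. hidden variables $U_i$ in any space and any bounded symmetric kernel with mean zero in each argument.

**Definition 3** *For even $q\ge2$, let $s_q$ and $\ell_q$ be the smallest and largest positive zeros of $\mathrm{He}_q$, the Hermite polynomial for the standard normal law. Put*
$$\rho_q=\tfrac12\left(\ell_q^2/s_q^2-1\right).$$
*The **order** $q(\rho)$ of a number $\rho\ge0$ is the largest even $q$ with $\rho_q\le\rho$.*

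The first values are $\rho_2=0$, $\rho_4=2+\sqrt6$ and $\rho_6\approx14.03$. Since $s_q\sim\pi/(2\sqrt q)$ and $\ell_q\sim2\sqrt q$ [20], we have
$$\frac1{2q(\rho)}\sim\frac{\sqrt2}{\pi\sqrt\rho}\qquad(\rho\to\infty).$$

## 3 Algorithms and Main Results

Theorem 1 places two assumptions on the ideal matrix.

**Assumption 1** *$\Delta\le\rho\gamma$ for a fixed $\rho$. We write $q=q(\rho)$ and $\bar q=q+4$.*

**Assumption 2** *$|A_{ij}|\le B\gamma$ for all $i,j$, where $1\le B=n^{o(1)}$.*

For a symmetric tensor $Y$, let $Y_{(1)}$ be the matrix whose rows are indexed by the first index of $Y$. For a covariance matrix $Q$ on symmetric tensors, put $\mathsf T(Q)=\mathbb E\,Y_{(1)}Y_{(1)}^\top$ with $Y\sim N(0,Q)$. This is linear in $Q$ and has the same trace as $Q$. The parameters $c_1$ and $\theta$ below depend only on $\rho$ and $B$, and are fixed in Lemmas 8 and 12.

---

**Algorithm 1** LIST-SPLIT

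**input** $W,\gamma,\rho,B$. Rescale so that $\gamma=1$, and repeat the following $4q+86$ times.

1. Draw $a$ uniformly from $[c_1/2,c_1]$. Run steps 2–5 for every $\tau\in\frac12\mathbb Z\cap[-B,B]$, every $a'\in\{a,2a,\dots\}$ up to $2B$, and every $k\in\{3,\dots,2\bar q-1\}$.
2. Let $M=(W-\tau J)/n$. Take its orthonormal eigenvectors with eigenvalues of modulus above $a$, and let $\phi_i$ be $\sqrt n$ times their $i$th coordinates. A subscript $+$ selects the coordinates with eigenvalue above $a'$.
3. Let $\nu$ be the law of a uniformly chosen $\phi_i$ plus a standard Gaussian vector. For independent $X_1,\dots,X_k\sim\nu$ and a primitive $k$th root of unity $\omega$, put
$$Z=\sum_{l=1}^k\omega^lX_l,\quad j=\lceil k/2\rceil,\quad\zeta=Z_+^{\otimes j},\quad\zeta'=Z^{\otimes(k-j)}.$$
On symmetric tensors, compute $\Gamma=\mathbb E\zeta\zeta^*$, $\Gamma'=\mathbb E\zeta'\zeta'^*$, $K=\mathbb E\zeta\zeta'^\top$ and
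$$H=\Gamma^{-1}K\Gamma'^{-1}K^\top\Gamma^{-1}.$$
4. Maximize $\operatorname{tr}((H-\theta I)Q)$ subject to $0\preceq Q\preceq I$ and $\mathsf T(Q)\preceq I$.
5. Draw $Y\sim N(0,Q)$. For each $u$ in a basis of left singular vectors of $Y_{(1)}$, form $y=(u^\top\phi_{i,+})_{i\le n}$. Also let $y$ be the projection of $\mathbf 1$ on the eigenvectors with eigenvalue above $a'$. For each such $y$, add $\operatorname{sign}(My)$ to the list.

**output** the list.

---

**Theorem 1** *Let $A$ be ideal for $x$ and satisfy Assumptions 1 and 2. Let $R$ be any exchangeable perturbation of scale $\sigma$, where*
$$1\le\sigma/\gamma\le n^{1/(2q+42)}.$$
*For large $n$, LIST-SPLIT outputs at most $(2B)^{O_\rho(1)}\sigma^2/\gamma^2$ splits, and $x$ is among them with probability at least $1-1/n$. Its running time is polynomial in $n$, with an exponent that does not depend on $\rho$ or $B$.*

We make three remarks.

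1. The algorithm does not know the law of $R$. Variation inside the clusters affects the length of the list but not the noise exponent.
2. The range restriction of [3] gives $\rho<1$, and hence $q=2$. Theorem 1 covers every fixed $\rho$.
3. The theorem can be applied inside any known cluster of size $n^{\Omega(1)}$. By (5) in Appendix B, the restricted noise is with high probability an exchangeable perturbation of scale $O(\sigma)$.

Repeated use of Theorem 1 multiplies the lists. When between-cluster blocks are constant, the sibling of a cluster reveals enough about the noise to avoid this.

---

**Algorithm 2** CONTROL-SPLIT

**input** $W,\gamma,\eta,m$, a cluster $P$ and its sibling $P'$. Stop if $|P|<m$.

1. Let $F$ be $W[P',P]$ with its row means subtracted. Put $W'=W[P,P]-2\sqrt{1+\eta}\,(F^\top F)^{1/2}$.
2. Let $\mu$ be the smallest eigenvalue on $\mathbf 1^\perp$ of the Laplacian $\operatorname{diag}(W'\mathbf 1)-W'$. Put $\tau=\mu/|P|+\gamma/2$.
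3. Maximize $\operatorname{tr}((W'-\tau J)X)$ over $X\succeq0$ with unit diagonal. If the solution is $xx^\top$ for a split $x$, **output** $x$ and recurse on both parts.

---

**Theorem 2** *Let $A$ be ideal for a binary hierarchy. Suppose every cluster of size at least $m$ is split with range zero, gap at least $\gamma$, and parts whose sizes differ by a factor at most $\eta$. There is $c_\eta>0$ such that, under any exchangeable perturbation of scale $\sigma\le c_\eta\gamma\sqrt{m/\log n}$, CONTROL-SPLIT started from the two parts of the true first split recovers all these splits with probability at least $1-1/n$.*

When both theorems apply, we obtain $(2B)^{O(1)}\sigma^2/\gamma^2$ trees, one of which is exact down to size $m$.

### 3.1 Information-Theoretic and Computational Limits

A list is unavoidable, and the one in Theorem 1 is nearly as short as possible.

**Theorem 3** *Let $2\le L\le n$ and $\sigma\ge2\gamma\sqrt{L\log n}$, or let $L=2$ and $\sigma\ge\gamma$. For any estimator that outputs at most $L'$ splits, there are an ideal matrix with entries $\pm\gamma/2$ and an exchangeable perturbation of scale $\sigma$ on which it succeeds with probability at most $L'/L+o(1)$.*

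The next result concerns the exponent.

**Theorem 4** *Fix $\rho\ge0$ and $\epsilon\in(0,1/2)$, and let $q=q(\rho)$. There are laws $\mathcal P$ and $\mathcal Q$ on symmetric matrices with these properties.*

*(a) Up to total variation $o(1)$, $\mathcal P$ is a mixture of instances that satisfy Assumptions 1 and 2 with $B=\rho+1$ and have an exchangeable perturbation of scale $\gamma n^{1/(2q)+\epsilon}$.*

*(b) Any polynomial-time algorithm that lists the split of every such instance with probability $1-o(1)$ gives a polynomial-time test of $\mathcal P$ against $\mathcal Q$ with error $o(1)$.*

*(c) Uniformly over polynomials $f$ of degree at most $n^{\epsilon/2}$,*
$$|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathcal Q}f}.$$

Part (c) is a standard form of evidence for computational hardness. It is not a proof against all efficient algorithms, and low-degree predictions do sometimes fail [14]. Exhaustive search solves this testing problem, so the obstacle is not statistical.

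## 4 Proof Outlines

**Outline of proof of Theorem 1.** For $\tau$ inside the gap, the top eigenvector $v$ of $A-\tau J$ has the signs of $x$. The vector $v$ nearly lies in the leading eigenspace of $W-\tau J$, where it is mixed with up to about $\sigma^2/\gamma^2$ noise directions. Exchangeability makes the signal and noise coordinates of a random point nearly independent. We must use this independence to pick out $v$.

The main step shows that $v$ cannot imitate an independent Gaussian coordinate to high order. Suppose it did so up to order $2\bar q-1$, and let $\lambda n$ be its eigenvalue. Testing the matrix on a polynomial in $v$ concentrated near zero would give $\lambda\ge\gamma/(2s_{\bar q}^2)$. Testing it on polynomials concentrated in opposite tails would give $\lambda(\ell_{\bar q}^2-1)\le\Delta+\gamma$. These bounds contradict the choice of $\bar q$.

So either $v$ correlates with $\mathbf 1$, which reveals it, or it has a nonzero cumulant of order $k<2\bar q$. The matrix $H$ represents the cumulant of order $k$, normalized so that $(\sigma/\gamma)^{k+O(1)}$ points suffice for any noise law. It nearly vanishes on tensors that mix signal and noise. The semidefinite program therefore keeps the tensor power of the signal direction and discards the mixed tensors. That direction is then an isolated singular vector of $Y_{(1)}$.

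**Outline of proof of Theorem 2.** The block between $P$ and its sibling is a constant plus noise. Its rows are a random sample of noise rows, so they give a semidefinite upper bound on the noise inside $P$. Subtracting this bound barely changes the row sums over the true parts.

**Outline of proofs of Theorems 3 and 4.** For Theorem 3, the noise is a sum of decoy splits. For Theorem 4, the signal is $ff^\top$, where the entries of $f$ follow the Gauss quadrature rule on the zeros of $\mathrm{He}_q$. Its range-to-gap ratio is $\rho_q$, and $f$ matches $2q-1$ Gaussian moments. We hide it in a Gaussian Gram matrix.

## 5 Discussion

Under exchangeable noise, the ratio of range to gap controls the noise exponent, through the number of Gaussian moments that an ideal matrix can imitate. Our bounds on the reciprocal of the exponent differ by the additive constant 42. This is negligible for large $\rho$, but for $q=2$ it leaves the exponent between $1/46$ and $1/4$. We conjecture that $1/(2q)$ is correct for every $\rho$. It is also open how much noise inefficient algorithms can tolerate with polynomial lists, and how long a list of complete hierarchies must be when $\Delta>0$. Our results are asymptotic, and we make no claim about practical sample sizes.

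## A Proof of Theorem 1

Take $\gamma=1$ and put $T=n^{1/(2q+42)}\ge\sigma$. The letters $C,c$ denote positive quantities with $C,1/c\le(2B)^{O_\rho(1)}$, so that $C=T^{o(1)}$.

For $f,g\in\mathbb R^n$, write $\mathsf Ef=\frac1n\sum_if_i$, $\langle f,g\rangle=\mathsf E[fg]$ and $\|f\|^2=\mathsf Ef^2$. Cumulants of such vectors refer to a uniformly random index. For embedding vectors and tensors, $|\cdot|$ is the Euclidean norm.

Fix a grid point $\tau\in[\beta+\frac14,\beta+\frac34]$. Put $S=(A-\tau J)/n$ and $N=R/n$, so that $M=S+N$. By exchangeability we may take $R_{ij}=R^0_{\pi(i)\pi(j)}$, where $R^0$ is fixed and $\pi$ is a uniform permutation. We use the following inequality.

**Lemma 5** ([16, Corollary 10.3]) *Let $(X_{il})_{i,l\le n}$ be Hermitian $d\times d$ matrices with $\sum_{i,l}X_{il}=0$ and $\|X_{il}\|\le L$. Put $V=\frac1n\|\sum_{i,l}X_{il}^2\|$. Then*
$$\mathbb P\Big(\Big\|\sum_iX_{i\pi(i)}\Big\|\ge t\Big)\le2d\exp\Big(\frac{-t^2}{12V+4\sqrt2Lt}\Big).$$

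### A.1 Spectral Properties of Ideal Matrices

The first lemma is a quantitative form of the sign argument in [3, Lemma 6].

**Lemma 6** *The top eigenvalue $\lambda$ of $S$ lies in $[\frac14,2B]$. It has an eigenvector $v$ with $\|v\|=1$ and $\frac1{8B}\le x_iv_i\le8B$ for all $i$. Every other eigenvalue has modulus at most $\lambda-c_0$, where $c_0=1/(256B^2)$.*

**Proof** The matrix $A'_{ij}=x_ix_j(A_{ij}-\tau)$ has entries in $[\frac14,2B]$, and $A'/n$ is similar to $S$. Let $w$ be its positive Perron vector, with $\|w\|=1$. The eigenvalue equation gives $\max w/\min w\le8B$. Take $v_i=x_iw_i$.

The matrix $(A'-c_0ww^\top)/n$ is nonnegative and has the positive eigenvector $w$. Its spectral radius is therefore $\lambda-c_0$. Its other eigenvalues are the other eigenvalues of $S$. □

**Lemma 7** *$(\ell_{\bar q}^2-1)/(2s_{\bar q}^2)>\rho+1$.*

**Proof** Even Hermite polynomials are Laguerre polynomials in $t^2/2$. Interlacing of zeros thus gives $s_{\bar q}\le s_{\bar q-2}\le s_2=1$.

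The number $\ell_p$ is the top eigenvalue of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{p-1}$. In particular $\ell_p^2\ge p-1$. The trailing block of size $p-2$ dominates, entrywise, $\sqrt{(p-1)/(p-3)}$ times the matrix for $p-2$. Hence $\ell_p^2\ge\frac{p-1}{p-3}\ell_{p-2}^2\ge\ell_{p-2}^2+2$. Therefore
$$\frac{\ell_{\bar q}^2-1}{2s_{\bar q}^2}\ge\frac{\ell_{q+2}^2+1}{2s_{q+2}^2}\ge\rho_{q+2}+1>\rho+1.\qquad\square$$

Take the eigenvectors of $S$ with eigenvalues of modulus above $a$, orthonormal for $\langle\cdot,\cdot\rangle$. Let $\psi_i$ list their $i$th coordinates, with $v_i$ first. Let $\kappa_k$ denote the joint cumulant of order $k$.

**Lemma 8** (Ideal matrices are not Gaussian) *There is $c_1\in(0,c_0)$, with $1/c_1\le C$, such that whenever $a\le c_1$, either $|\mathsf Ev|\ge c_1$ or*
$$|\kappa_k(v,\dots,v,\psi)|\ge c_1\quad\text{for some }3\le k\le2\bar q-1.$$

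**Proof** Suppose that $a$, $|\mathsf Ev|$ and the norms of all these cumulants are at most $\delta<c_0$. The constants below do not depend on $\delta$ or $a$. Let $G$ be standard normal. Since $v$ is a coordinate of $\psi$, its first $2\bar q-1$ moments are within $C\delta$ of those of $G$.

For a fixed polynomial $f$ of degree at most $2\bar q-2$, the cumulant expansion reads
$$\mathsf E[\psi f(v)]=\sum_{l\ge0}\frac{\kappa_{l+1}(v,\dots,v,\psi)}{l!}\,\mathsf Ef^{(l)}(v).$$
Put $f_0=\mathbb Ef(G)$ and $f_1=\mathbb Ef'(G)=\mathbb E[Gf(G)]$. Since $|\mathsf E\psi|\le1$, the sum is within $C\delta$ of $f_0\mathsf E\psi+f_1\mathsf E[\psi v]$. Thus $f(v)-f_0-f_1v$ has a projection of norm at most $C\delta$ on the eigenvectors in $\psi$. Its own norm is at most $C$, and $S$ has norm at most $a$ on the remaining eigenvectors. It follows that
$$\|Sf(v)-f_0S\mathbf 1-\lambda f_1v\|\le C\delta.\tag{1}$$

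Write $s=s_{\bar q}$ and $\ell=\ell_{\bar q}$. By Gauss quadrature, the Gaussian mean of a polynomial of degree at most $2\bar q-1$ is a fixed positive weighted average of its values at the zeros of $\mathrm{He}_{\bar q}$.

*The gap bounds $\lambda$ from below.* Let $g(t)$ be proportional to $\mathrm{He}_{\bar q}(t)^2/(t^2-s^2)^2$, with $\mathbb Eg(G)=1$, and let $f(t)=tg(t)$. The even polynomial $g$ is nonnegative and vanishes at every zero except $\pm s$. So $f_0=0$ and $f_1=s^2$.

We have $x_if(v_i)=|f(v_i)|$ and $|\mathsf Ef(v)|\le C\delta$. Each side of the split therefore contributes at least $m_f/2-C\delta$ to $m_f:=\mathsf E|f(v)|$. In every row, $|A_{ij}-\tau|$ is at least $\beta+1-\tau$ on one side and at least $\tau-\beta$ on the other. These two bounds sum to one, so
$$x_i(Sf(v))_i=\frac1n\sum_j|A_{ij}-\tau|\,|f(v_j)|\ge m_f/2-C\delta.$$
Multiply by $g(v_i)$, average over $i$, and use (1) together with $\mathsf E[xv\,g(v)]=m_f$. This gives $\lambda s^2m_f\ge m_f/2-C\delta$. Lemma 6 gives $m_f\ge(1-C\delta)/(8B)$, so for small $\delta$,
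$$\lambda\ge\frac1{2s^2}-C\delta.\tag{2}$$

*The range bounds $\lambda$ from above.* Let $p_\pm(t)$ be proportional to $\mathrm{He}_{\bar q}(t)^2/(t\mp\ell)^2$, with Gaussian mean one. Quadrature gives $\mathbb E[Gp_\pm(G)]=\pm\ell$. Applying (1) to $p_+$ and then to $p_-$, we get
$$\langle p_-(v),Sp_+(v)\rangle\le\langle\mathbf 1,S\mathbf 1\rangle-\lambda\ell^2+C\delta\le-\lambda(\ell^2-1)+C\delta.$$
Both polynomials are nonnegative, and $A_{ij}-\tau\ge-\rho-\frac34$ for all $i,j$. The left side is thus at least $-\rho-\frac34-C\delta$.

Combining this with (2) yields $(\ell^2-1)/(2s^2)\le\rho+\frac34+C\delta$. For a small enough $\delta=c_1$, this contradicts Lemma 7. □

### A.2 Bounds on the Noise

**Lemma 9** *With probability at least $1-n^{-2}$, both $\|SN\|_F$ and $\|Nv\|_\infty$ are at most $\eta_0:=CT\log n/\sqrt n$.*

**Proof** For fixed $i,j$, the sum $\sum_l(A_{il}-\tau)R^0_{\pi(l)j}$ has mean at most $C\sigma\sqrt{n\log n}$ in modulus, by the bound on row sums. Lemma 5 with $d=1$ bounds its deviation by $C\sigma\sqrt{n\log n}$, with probability $1-n^{-4}$. So every entry of $SN$ is at most $C\sigma n^{-3/2}\sqrt{\log n}$ in modulus. Both claims follow, the second because $Nv=NSv/\lambda$. □

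Since $a<c_0$, some multiple $a'$ of $a$ lies in $(\lambda-c_0,\lambda)$. Fix it. Then $\lambda$ is the only eigenvalue of $S$ above $a'$.

Call $a$ *good* if $a$, $-a$ and $a'$ are at distance at least $T^{-3}$ from the spectra of $S$, $N$ and $M$. These matrices have Frobenius norm at most $CT$, so they have at most $CT^2$ eigenvalues of modulus above $c_1/4$. There are at most $C$ multiples of $a$ to consider, each with density at most $C$. Given $R$, the number $a$ is therefore good with probability at least $1-C/T$.

Define $b_i$ from $N$ as $\psi_i$ was defined from $S$, and put $z_i=(\psi_i,b_i)$. Then $b_i=b^0_{\pi(i)}$, where the $b^0_l$ depend only on $R^0$ and $a$. The eigenvalue equations and the bounds on the entries give
$$|\psi_i|\le C,\quad\dim\psi\le C,\qquad|z_i|,|\phi_i|\le CT,\quad\dim z,\dim\phi\le C\sigma^2.\tag{3}$$

Let $\Pi_{\mathcal I}(X)$ be the spectral projector of $X$ on a set $\mathcal I$. Call $(a',\infty)$, $(a,a')$ and $(-\infty,-a)$ the *bands*.

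**Lemma 10** *Suppose the event of Lemma 9 holds and $a$ is good. Put $\eta_1=CT^3\eta_0$. For each band $\mathcal I$,*
$$\|\Pi_{\mathcal I}(M)-\Pi_{\mathcal I}(S)-\Pi_{\mathcal I}(N)\|_F\le\eta_1.$$
*After an orthogonal change of coordinates within each band, $\mathsf E|\phi-z|^2\le C\eta_1^2$.*

**Proof** Put $F_X(w)=X(w-X)^{-1}$. Multiplying on the left by $w-M$ verifies that
$$F_M-F_S-F_N=(w-M)^{-1}\big[NS(w-S)^{-1}+SN(w-N)^{-1}\big].$$
On the line $\operatorname{Re}w=a$, the right side has Frobenius norm at most $2\eta_0/(T^{-6}+(\operatorname{Im}w)^2)$. By the residue theorem, $\Pi_{(a,\infty)}(X)$ is the integral of $F_X(w)/(2\pi\mathrm iw)$ along this line, oriented downward. Integration gives the bound $T^3\eta_0/a$ for this half-line. The same argument applies at $a'$ and $-a$, which proves the first claim.

For a band, let $U=[U_S,U_N]$ collect the Euclidean-orthonormal eigenvectors of $S$ and of $N$. Since $\|U_S^\top U_N\|_F\le\eta_0/a^2$, the matrix $U'=U(U^\top U)^{-1/2}$ is within $C\eta_0$ of $U$ in Frobenius norm. The projector $U'U'^\top$ is then within $C\eta_1<1$ of $\Pi_{\mathcal I}(M)$. So the two projectors have equal rank. Aligning principal vectors gives an orthonormal basis for the range of $\Pi_{\mathcal I}(M)$ within $C\eta_1$ of $U$. □

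Steps 3–5 are equivariant under these changes of coordinates, so we work in the coordinates of Lemma 10. Let $\nu_0$ be the law of $(\psi_i,b^0_l)$ plus a standard Gaussian vector, where $i$ and $l$ are *independent* uniform indices.

**Lemma 11** *Given $a$, there is an event of probability at least $1-n^{-2}$ on which the following holds. Under the hypotheses of Lemma 10, every polynomial $f$ of degree at most $\bar q$ satisfies*
$$\big|\mathbb E_\nu|f|^2-\mathbb E_{\nu_0}|f|^2\big|\le T^{-12}\,\mathbb E_{\nu_0}|f|^2.$$

**Proof** Give these polynomials the standard Gaussian $L^2$ norm $\|\cdot\|_G$. The derivative $\partial_h$ has norm at most $\sqrt{\bar q}\,|h|$ and satisfies $\partial_h^{\bar q+1}=0$. The translation $\mathcal S_h=\exp(\partial_h)$ therefore obeys
$$\|\mathcal S_h\|\le CT^{\bar q},\qquad\|\mathcal S_h-\mathcal S_{h'}\|\le CT^{\bar q}|h-h'|\qquad(|h|,|h'|\le CT).$$
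Write $\mathcal S_h=\mathcal S_{h-w}\mathcal S_w$ and average over $w=(\psi_i,b^0_l)$. When $\mathbb E_{\nu_0}|f|^2=1$, this gives
$$\|\mathcal S_hf\|_G\le CT^{\bar q},\qquad\|(\mathcal S_h-\mathcal S_{h'})f\|_G\le CT^{\bar q}|h-h'|.\tag{4}$$

Let $G_{il}$ be the matrix of the form $\|\mathcal S_{(\psi_i,b^0_l)}f\|_G^2$ in a $\nu_0$-orthonormal basis. Its dimension is at most $CT^{2\bar q}\le n$. These matrices average to $I$ and satisfy $0\preceq G_{il}\preceq CT^{2\bar q}I$. Apply Lemma 5 to $(G_{il}-I)/n$, with $L,V\le CT^{2\bar q}/n=CT^{-34}$. With probability at least $1-n^{-2}$, every normalized $f$ has
$$\Big|\frac1n\sum_i\|\mathcal S_{z_i}f\|_G^2-1\Big|\le T^{-13}.$$
By (4) and Lemma 10, replacing $z_i$ by $\phi_i$ changes the square root of this average by at most $CT^{\bar q}\eta_1\le CT^{-13}\log n$. After the replacement, the average is $\mathbb E_\nu|f|^2$. □

### A.3 The Block Structure of $H$

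In this subsection and the next, assume the conclusions of Lemmas 9–11, and assume that the second alternative of Lemma 8 holds for $k$. Both $j$ and $k-j$ lie between $1$ and $\bar q$, and $j\ge2$.

Among the $+$ coordinates, the only signal coordinate is $v$. Let $e_1$ be its basis vector and put $e=e_1^{\otimes j}$. Grade symmetric tensors by their number of signal indices. Among tensors of order $j$ in the $+$ coordinates, grade $j$ is spanned by $e$. Call grade $0$ the *noise block*, and grades $1,\dots,j-1$ the *mixed block*.

**Lemma 12** *There is $\theta\ge c$, depending only on $\rho$ and $B$, such that $\|H-H_0\|\le CT^{-12}$ for a matrix*
$$H_0=h\,ee^\top+H_{\rm noise},$$
*where $h\ge2\theta$ and $H_{\rm noise}$ is supported on the noise block.*

**Proof** Define $\Gamma_0,\Gamma_0',K_0,H_0$ as in step 3, with $\nu_0$ in place of $\nu$. All matrices in step 3 are real, because relabeling $l\mapsto-l$ modulo $k$ conjugates $Z$.

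Condition on everything except the Gaussian part of $X_k$. For a real symmetric tensor $Y$, the top Hermite component of $Y^\top\zeta$ has squared norm $j!\,|Y|^2$. So $\Gamma,\Gamma_0\succeq I$, and likewise $\Gamma',\Gamma_0'\succeq I$.

*Approximation.* Gram matrices of product measures are tensor products. Lemma 11 therefore extends, with relative error $CT^{-12}$, to polynomials of degree at most $\bar q$ in each of $X_1,\dots,X_k$. Apply this to the joint Gram matrix of $\zeta$ and $\overline{\zeta'}$. It shows that
$$\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}-I,\qquad\Gamma_0'^{-1/2}\Gamma'\Gamma_0'^{-1/2}-I,\qquad\Gamma_0^{-1/2}(K-K_0)\Gamma_0'^{-1/2}$$
have norm at most $CT^{-12}$. Also $\|\Gamma_0^{-1/2}K_0\Gamma_0'^{-1/2}\|\le1$ by Cauchy–Schwarz. Hence $\|\Gamma_0^{1/2}(H-H_0)\Gamma_0^{1/2}\|\le CT^{-12}$, and $\Gamma_0\succeq I$ gives the stated bound.

*Structure.* Under $\nu_0$, the signal and noise parts of each $X_l$ are independent. Cyclically shifting only the signal parts multiplies the signal part of $Z$ by $\omega$ and preserves the law of $Z$. Consequently $\Gamma_0$ and $\Gamma_0'$ are block diagonal in the grading. Also, $K_0$ joins two grades only if their sum is divisible by $k$. The only such pairs are $(0,0)$ and $(j,k-j)$, so $H_0$ has the stated form.

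*Size of $h$.* The cumulant tensor of $Z$ of order $t$ is $\sum_l\omega^{lt}$ times that of $X_1$. It vanishes for $t<k$, so $\mathbb EZ^{\otimes k}=k\,\kappa_k(X_1)$. This is Good's formula. Adding a Gaussian does not change cumulants of order $k\ge3$. Thus the tensor $K_0^\top e$ contains $k\,\kappa_k(v,\dots,v,\psi)$ as a slice, and $|K_0^\top e|\ge c_1$. By (3), the pure signal blocks of $\Gamma_0$ and $\Gamma_0'$ have norm at most $C$. Hence $h\ge c$, and we let $\theta$ be half of this lower bound. □

### A.4 Rounding

**Lemma 13** *With probability at least $1-C/T$ over $Y$, some left singular vector $u$ in step 5 satisfies $|u\mp e_1|\le CT^{-3/2}$.*

**Proof** Let $Q$ be the solution in step 4. Let $Q_{\rm noise}$ and $Q_{\rm mix}$ be its diagonal blocks on the noise and mixed tensors, and put $Q'=ee^\top+Q_{\rm noise}$.

For $w\perp e_1$, contracting the noise component of $Y$ with $w$ gives an orthogonal projection of the contraction of $Y$ with $w$. So $w^\top\mathsf T(Q_{\rm noise})w\le w^\top\mathsf T(Q)w\le|w|^2$. Since $\mathsf T(Q_{\rm noise})e_1=0$ and $\mathsf T(ee^\top)=e_1e_1^\top$, the matrix $Q'$ is feasible.

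Feasible matrices have trace at most $\dim\phi\le CT^2$. Optimality of $Q$ and Lemma 12 give
$$(h-\theta)(1-e^\top Qe)+\theta\operatorname{tr}Q_{\rm mix}=\operatorname{tr}\big((H_0-\theta I)(Q'-Q)\big)\le CT^{-10}.$$
So $1-e^\top Qe$ and $\operatorname{tr}Q_{\rm mix}$ are both at most $CT^{-10}$.

Put $e'=Qe/\sqrt{e^\top Qe}$. Gaussian regression gives $Y=ge'+Y'$, where $g$ is standard normal, and $Y'$ is independent of $g$, orthogonal to $e$, and has covariance at most $Q$. Since $Q\preceq I$, we have $|e'|\le1$. Hence
$$|e'-e|^2\le2-2\sqrt{e^\top Qe}\le CT^{-10}.$$
Let $Y''$ be the noise component of $Y'$. Then $\mathbb E|Y-ge-Y''|^2\le CT^{-10}$. By Markov's inequality, $|Y-ge-Y''|\le T^{-9/2}$ with probability at least $1-C/T$.

The matrix $(ge+Y'')_{(1)}$ is block diagonal. It has singular value $|g|$ with left vector $e_1$, and at most $CT^2$ other singular values, which are independent of $g$. With probability at least $1-C/T$, the value $|g|$ is at distance at least $T^{-3}$ from all of them and from zero. The Davis–Kahan theorem, applied to the symmetric dilation, now bounds the error by $CT^{-9/2}T^3$. □

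### A.5 Completing the Proof

We claim that, on the events above, some $y$ in step 5 satisfies $\|y-v\|\le CT^{-3/2}$ after multiplication by a nonzero scalar.

Suppose first that $|\mathsf Ev|\ge c_1$, and take $y=\Pi_{(a',\infty)}(M)\mathbf 1$. We have $\Pi_{(a',\infty)}(S)\mathbf 1=(\mathsf Ev)v$ and $\|\Pi_{(a',\infty)}(N)\mathbf 1\|\le\|N\mathbf 1\|/a'\le C\eta_0$. Lemma 10 gives the claim.

Otherwise, take $u$ from Lemma 13, with its sign chosen so that it is close to $e_1$. The coordinates of $\phi$ are orthonormal, so $\|y-v\|\le|u-e_1|+C\eta_1$. The claim follows again.

The entries of $nM$ are at most $CT$ in modulus. Therefore
$$\|My-\lambda v\|_\infty\le CT\|y-v\|+\|Nv\|_\infty\le CT^{-1/2}.$$
Since $\lambda x_iv_i\ge1/(32B)$, we get $\operatorname{sign}(My)=x$ for large $n$.

The event of Lemma 9, and those of Lemma 11 for all repetitions, hold together with probability $1-O(n^{-2})$. Given $R$, the repetitions are independent. Each has probability at most $C/T\le n^{-1/(2q+43)}$ of failing through its choice of $a$ or $Y$. The total failure probability is thus $O(n^{-2})$.

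There are at most $C$ parameter choices, and each adds at most $C\sigma^2$ splits, by (3). The matrices in steps 3 and 4 have dimension at most $CT^{2\bar q}\le n$. Their entries are polynomials of bounded size in the moments of the $\phi_i$. Solving the program to additive error $1/n$ does not affect Lemma 13. This proves the claims on list size and running time. □

## B Proof of Theorem 2

Here constants depend only on $\eta$. Fix a non-root cluster $P$ with $|P|\ge m$, parts $P_1,P_2$ and sibling $P'$. Put $\delta=\sigma\sqrt{|P|\log n}\le c_\eta\gamma|P|$. In the indexing of $R^0$, the sets $P_1,P_2,P'$ are uniformly random disjoint sets of the given sizes. Each event below has probability at least $1-n^{-3}$.

**Row sums.** Hoeffding's inequality for sampling without replacement and Definition 2 give
$$\Big|\sum_{j\in P_t}R_{ij}\Big|\le C\delta\qquad\text{for all }i\text{ and }t=1,2.\tag{5}$$
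The block $A[P',P]$ is constant, so $F$ is $R[P',P]$ with its row means subtracted. By (5), $\|F-R[P',P]\|\le C\delta$.

**Domination of the noise.** Condition on the set $U=P\cup P'$. Let $r_i$ be row $i$ of $R[U,U]$, and put
$$\Sigma=\sum_{i\in U}r_ir_i^\top,\qquad y_i=(\Sigma+C_1\delta^2I)^{-1/2}r_i,\qquad p=\frac{|P'|}{|U|}\ge\frac1{1+\eta}.$$
Then $\sum_iy_iy_i^\top\preceq I$ and $|y_i|^2\le(1+\eta)/(C_1\log n)$. Apply Lemma 5 to the array $(\mathbf 1[i\in P']-p)\,y_ly_l^\top$. For $C_1$ large, it gives
$$\Big\|\sum_{i\in P'}y_iy_i^\top-p\sum_{i\in U}y_iy_i^\top\Big\|\le p/2.$$
Hence $\Sigma\preceq\frac2p\sum_{i\in P'}r_ir_i^\top+C_1\delta^2I$. Restrict this inequality to $P\times P$, and put $D=2\sqrt{1+\eta}\,(F^\top F)^{1/2}$. We obtain
$$R[P,P]^2\preceq D^2+C^2\delta^2I\preceq(D+C\delta I)^2.$$
The square root is operator monotone, so $E:=R[P,P]-D\preceq C\delta I$.

**Effect of the correction.** Given the sets $P$ and $P'$, the matrix $D$ is fixed. It satisfies $D\mathbf 1=0$, and its rows have Euclidean norm at most $C\sigma\sqrt{|P|}$. The uniform subset $P_1$ is an independent Bernoulli sample conditioned on its most likely size, an event of probability at least $1/(n+1)$. Hoeffding's inequality therefore gives $\|D\mathbf 1_{P_t}\|_\infty\le C\delta$. Altogether,
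$$W'=A[P,P]+E,\qquad E\preceq C\delta I,\qquad\|E\mathbf 1_{P_t}\|_\infty\le C\delta.\tag{6}$$

**The threshold.** Let $\beta$ be the constant value of $A[P_1,P_2]$. On $\mathbf 1^\perp$, the Laplacian of $A[P,P]$ has smallest eigenvalue $\beta|P|$, attained by a vector that is constant on each part. By (6), the Laplacian of $E$ is at least $-C\delta I$, and its Rayleigh quotient at that vector is at most $C\delta$. So $|\mu-\beta|P||\le C\delta$. For small $c_\eta$, this gives $\tau-\beta\in[\gamma/4,3\gamma/4]$.

**The certificate.** Let $x$ be the true split of $P$, and put
$$\Lambda=\operatorname{diag}\big(x_i((W'-\tau J)x)_i\big)-(W'-\tau J).$$
Then $\Lambda x=0$. After conjugation by $\operatorname{diag}(x)$, the contribution of $A[P,P]-\tau J$ is a Laplacian with all weights at least $\gamma/4$. By (6), the contribution of $E$ is at least $-C\delta I$. So the eigenvalues of $\Lambda$ on $x^\perp$ are at least $\gamma|P|/4-C\delta>0$.

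For feasible $X$, the objective at $xx^\top$ exceeds the objective at $X$ by $\operatorname{tr}(\Lambda X)$. Hence $xx^\top$ is the unique solution. A union bound over the fewer than $n$ clusters, and induction down the tree, finish the proof. □

## C Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Draw independent uniform sign vectors $\xi_1,\dots,\xi_L$, and put
$$A=\frac\gamma2\,\xi_1\xi_1^\top,\qquad R=\frac\gamma2\sum_{t=2}^L(\xi_t\xi_t^\top-I).$$
The matrix $R$ is exchangeable and independent of $A$. By Hoeffding's inequality, it obeys the bounds of Definition 2 with probability $1-o(1)$.

The sum $A+R$ is a symmetric function of $\xi_1,\dots,\xi_L$, so each $\xi_t$ is equally likely to be listed. With probability $1-o(1)$, these vectors are distinct splits. Thus $\xi_1$ is listed with probability at most $L'/L+o(1)$. Now condition $R$ on the bounds of Definition 2, and fix the least favorable split $\xi_1$. □

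**Proof of Theorem 4.** Put $d=\lceil n^{1/q+\epsilon}\rceil=o(n/\log n)$ and $\gamma'=\gamma/(2s_q^2)$. Let $w\in\mathbb R^n$ have i.i.d. entries from the Gauss quadrature law on the zeros of $\mathrm{He}_q$. This law matches the first $2q-1$ Gaussian moments. Independently, let $G$ be an $n\times d$ standard Gaussian matrix, let $O$ be a Haar orthogonal matrix of size $d+1$, and let $\Xi$ be symmetric with independent standard Gaussian entries on and above the diagonal. Put
$$W=\gamma'(VV^\top-dI)+\gamma\sqrt d\,\Xi.$$
Under $\mathcal P$, take $V=[w,G]O$. Under $\mathcal Q$, take $V$ to be standard Gaussian.

*(a)* Under $\mathcal P$, the matrix $A=\gamma'ww^\top$ is ideal for $x=\operatorname{sign}(w)$, unless $x$ is constant. It has gap $2\gamma's_q^2=\gamma$, range $\gamma'(\ell_q^2-s_q^2)=\rho_q\gamma$, and entries at most $(\rho_q+\frac12)\gamma$ in modulus.

The remainder $R=\gamma'(GG^\top-dI)+\gamma\sqrt d\,\Xi$ is exchangeable and independent of $A$. By Gaussian and chi-squared tail bounds, with probability $1-o(1)$ its entries are $O(\gamma\sqrt{d\log n})$, and
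$$\|R\mathbf 1\|_\infty+\|Rx\|_\infty=O(\gamma\sqrt{dn\log n}).$$
Since $\sqrt{d\log n}=o(n^{1/(2q)+\epsilon})$, this proves (a).

*(b)* Run the algorithm for its allotted time. Accept $\mathcal P$ if some listed $y$ has $\min_i|(Wy)_i|\ge\gamma n/4$. Under $\mathcal P$, the true split passes with probability $1-o(1)$, because $|(Ax)_i|\ge\gamma n/2$ and $\|Rx\|_\infty=o(\gamma n)$.

Under $\mathcal Q$, the following hold with probability $1-o(1)$:

- $\|V\|\le2\sqrt n$.
- $\|W-\gamma'VV^\top\|=o(\gamma n)$.
- For every unit vector $u$, at least $\Omega(n)$ rows satisfy $|V_i^\top u|\le\gamma/(17\gamma')$.

The last statement is the uniform law of large numbers for slabs, whose VC dimension is $O(d)=o(n)$.

For any sign vector $y$, we then have $|V^\top y|\le2n$. So $\Omega(n)$ coordinates of $\gamma'VV^\top y$ are below $\gamma n/8$ in modulus. Only $o(n)$ coordinates of $(W-\gamma'VV^\top)y$ exceed $\gamma n/8$ in modulus. Hence no sign vector passes.

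*(c)* Averaging over $\Xi$ turns $f$ into a polynomial in $V$ of degree at most $D=2n^{\epsilon/2}$. This preserves both means and does not increase the variance.

Under $\mathcal P$, there is a uniformly random unit vector $u\in\mathbb R^{d+1}$ given which the rows of $V$ are independent. Each row has the quadrature law along $u$ and is standard Gaussian on $u^\perp$. Put $\alpha_l=\mathbb E\,\mathrm{He}_l(w_1)/\sqrt{l!}$, and let $u'$ be an independent copy of $u$. Expanding in Hermite polynomials and applying Cauchy–Schwarz gives
$$\frac{(\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f)^2}{\operatorname{Var}_{\mathcal Q}f}\le\sum_{1\le t\le D}\mathbb E(u^\top u')^t\;[y^t]\Big(\sum_{l\ge0}\alpha_l^2y^l\Big)^n,$$
where $[y^t]$ extracts the coefficient of $y^t$.

Moment matching gives $\alpha_l=0$ for $1\le l<2q$. Cramér's inequality $|\mathrm{He}_l(t)|\le1.09\sqrt{l!}\,e^{t^2/4}$ gives $|\alpha_l|=O_q(1)$ for all $l$. At $y=n^{-1/(2q)}$, the $n$th power is therefore $O_q(1)$. Its coefficients are nonnegative, so the coefficient of $y^t$ is $O_q(n^{t/(2q)})$.

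Finally, $0\le\mathbb E(u^\top u')^t\le(t/d)^{t/2}$. The sum is thus at most
$$O_q(1)\sum_{t\ge1}\Big(\frac{Dn^{1/q}}d\Big)^{t/2}=O_q(n^{-\epsilon/4}).\qquad\square$$
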